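\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{parskip}

\newcommand{\eff}{\mathrm{eff}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\operatorname{Prob}}

\title{Mapping $\ell_1$-regularized onto unregularized Expected Shortfall --
a proof by tangency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the replica approach, the optimization of Expected Shortfall (ES) for $N$
assets observed over $T$ periods is described by the stationary points of a free
energy with six order parameters. Papp, Kondor and Caccioli discovered that the
stationary points under an $\ell_1$ regularizer can be mapped onto those of the
unregularized problem, with $r=N/T$ replaced by $(1-n_0)r$, where $n_0$ is the
fraction of eliminated assets. Their argument is to derive the six saddle point
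equations and substitute the map into them. We give a short proof in which these
equations are never derived and the integral describing the risk measure is never
evaluated. At a given point the regularized free energy is tangent to a rescaled
copy of the unregularized one, so one of them is stationary there exactly when the
other is. This single argument covers both directions of the mapping, arbitrary
slopes of the regularizer, the ban on short selling, unequal volatilities, and the
continuation beyond the phase boundary. We also show that every real unregularized
solution is reached by the map, and that the map is singular precisely where the
in-sample ES, net of the penalty, vanishes.
\end{abstract}

\section{Introduction}

Expected Shortfall measures the risk of a portfolio by its mean loss in the worst
fraction $1-\alpha$ of outcomes. It is coherent in the sense of Artzner et
al.~\cite{ADEH}, and Rockafellar and Uryasev~\cite{RU} showed that its minimization
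on a historical sample is a linear program. The solution of this program becomes
unreliable when the number of assets $N$ is comparable to the sample length $T$, and
above a critical value $r_c(\alpha)$ of $r=N/T$ it typically does not exist. This
phase boundary was observed numerically in~\cite{KPN} and calculated with replicas
by Ciliberti, Kondor and M\'ezard~\cite{CKM}. The estimation error below it was
charted in~\cite{CKP}.

The usual remedy is a penalty on large positions. Caccioli et al.~\cite{CKMS} found
that a finite $\ell_1$ penalty displaces the instability, while a ban on short
selling removes it. In the analogous problem for the variance, the ban moves the
critical ratio from $1$ to $2$~\cite{KPC}. Papp, Kondor and Caccioli~\cite{PKC} then
solved the replica equations for ES under a general asymmetric $\ell_1$ penalty.
Their main result is that a nonlinear change of the order parameters turns solutions
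of the regularized equations into solutions of the unregularized ones, and
conversely, provided that $N$ is replaced by the number of surviving assets.

To arrive at this mapping, the authors of~\cite{PKC} evaluate the Gaussian integrals
in the free energy, derive six saddle point equations, specialize them to the cases
to be compared, and appeal to direct substitution. They give the map for equal
volatilities and state that it extends to unequal ones. They also point out that the
free energy itself is not invariant under the map. We know of no other proof.

The purpose of this paper is to obtain the mapping without the saddle point
equations. The regularizer enters the free energy through one function of two
variables, whose graph is a parabolic cylinder when there is no penalty. Rescaling
the unregularized problem produces a three-parameter family of such surfaces, and
three parameters are just enough to match a value and two first derivatives. Since
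stationarity depends on first derivatives only, the mapping follows. The proof is
complete at the end of Subsection~\ref{sec:map}; the later subsections draw
consequences from it.

The mapping and its formulae are due to~\cite{PKC}. Two ingredients of our argument
have precedents elsewhere. The Gaussian integration by parts that produces the
fraction of nonzero weights is the calculation behind the degrees of freedom of the
lasso~\cite{Stein,ZHT}. Replacing a non-quadratic term by a matched quadratic one is
close in spirit to the expectation consistent inference of Opper and
Winther~\cite{OW}, where it serves as an approximation.

\section{Method and preliminaries}

The returns are independent centered Gaussians with volatilities $\sigma_i>0$, and
the weights satisfy $\sum_i w_i=N$. A weight $w$ is charged the penalty
\[
\rho(w)=\eta^+w_++\eta^-w_-\,,\qquad w_\pm=\max(\pm w,0)\,,
\]
with $0\le\eta^+<\infty$ and $0\le\eta^-\le\infty$. The ban on short selling is the
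case $\eta^+=0$, $\eta^-=\infty$, with the convention $\infty\cdot0=0$. Brackets
$\av{\cdots}$ denote the average over a standard normal variable $z$ and an
independent $\sigma$ drawn uniformly from $\sigma_1,\dots,\sigma_N$. We put
$\kappa=\av{\sigma^{-2}}$.

The order parameters are the multiplier $\lambda$ of the budget constraint, the Value
at Risk proxy $\epsilon$, the out-of-sample variance $q_0$, the susceptibility
$\Delta$, and two conjugate variables $\hat q_0$ and $\hat\Delta$. We use
$v=-2\hat q_0$ in place of $\hat q_0$ and write
\[
x=(\lambda,\epsilon,q_0,\Delta,v,\hat\Delta)\,,\qquad
\lambda,\epsilon\in\mathbb R\,,\quad q_0,\Delta,v,\hat\Delta>0\,.
\]
The free energy, Eq.~(2) of~\cite{PKC}, is
\begin{equation}\label{f}
f(x;r)=\lambda+\frac{\Delta v}{2}-\hat\Delta q_0+\av{\min_w V}
+\frac1r H(\epsilon,q_0,\Delta)\,,
\end{equation}
where
\begin{align}
V&=\hat\Delta\sigma^2w^2-hw+\rho(w)\,,\qquad h=\lambda+\sigma\sqrt v\,z\,,
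\label{V}\\
H&=(1-\alpha)\epsilon+\frac{\Delta}{2}
\av{g\left(\frac{\epsilon}{\Delta}+z\sqrt{\frac{q_0}{\Delta^2}}\right)},
\label{H}
\end{align}
and $g(s)$ equals $0$ for $s\ge0$, $s^2$ for $-1\le s\le0$, and $-2s-1$ for $s\le-1$.

By a \emph{solution} we mean a point at which all six partial derivatives of $f$
vanish. These conditions are the saddle point equations of~\cite{PKC}. The passage
from the random linear program to~\eqref{f} rests on the replica method, and we do
not attempt to justify it. Here, as in~\cite{PKC}, the mapping is an exact statement
about the stationary points of the function~\eqref{f}.

We need only two properties of $H$. It is continuously differentiable, because $g'$
is bounded and continuous. It is also homogeneous:
\begin{equation}\label{hom}
H(k\epsilon,k^2q_0,k\Delta)=k\,H(\epsilon,q_0,\Delta)\,,
\end{equation}
because this substitution does not change the argument of $g$. For the same reason
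\eqref{H} makes sense, and \eqref{hom} holds, when $k$ is purely imaginary.

\section{Results}

We begin by isolating the contribution of the regularizer. On each half-line $V$ is
a parabola in $w$, so its minimizer and its minimum are
\begin{equation}\label{wstar}
w^*=\frac{S}{2\hat\Delta\sigma^2}\,,\qquad
\min_wV=-\frac{S^2}{4\hat\Delta\sigma^2}\,,\qquad
S=(h-\eta^+)_+-(-h-\eta^-)_+\,.
\end{equation}
Therefore $f=f_M$, where
\begin{equation}\label{fM}
f_M(x;r)=\lambda+\frac{\Delta v}{2}-\hat\Delta q_0
-\frac{M(\lambda,v)}{4\hat\Delta}+\frac Hr\,,\qquad
M(\lambda,v)=\av{\frac{S^2}{\sigma^2}}.
\end{equation}
We will use the notation $f_M$ also with other functions in place of $M$.

Put $u=S/(\sigma\sqrt v)$ and define
\begin{equation}\label{A}
A_\Phi=\Prob(u\ne0)\,,\qquad
A_\Psi=\frac{1}{\sqrt\kappa}\av{\frac u\sigma},\qquad
A_W=\frac12\av{u^2}.
\end{equation}
Thus $A_\Phi=1-n_0>0$, where $n_0=\Prob(w^*=0)$ is the density of eliminated assets.
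These three numbers encode the value and the gradient of $M$:
\begin{equation}\label{jet}
M=2vA_W\,,\qquad
\partial_\lambda M=2\av{\frac{S}{\sigma^2}}=2\sqrt{\kappa v}\,A_\Psi\,,\qquad
\partial_vM=\av{zu}=A_\Phi\,.
\end{equation}
Indeed, $S^2$ is a differentiable function of $h$ with the Lipschitz derivative $2S$,
so we may differentiate under the average. The last equality is the Gaussian
integration by parts $\av{zu}=\av{\partial_zu}$, in which $\partial_zu$ is almost
everywhere the indicator of $u\ne0$.

\subsection{The unregularized problem and its rescalings}

Without a penalty $S=h$, so $M$ becomes $M^0=\kappa\lambda^2+v$. We write
$f^0=f_{M^0}$. The formula for $f^0$ also makes sense when
$\lambda,\epsilon,\Delta,\hat\Delta$ are purely imaginary, $\Delta\hat\Delta\ne0$ and
$q_0<0<v$. This \emph{imaginary branch} is where the unregularized solutions are
continued beyond the phase boundary in~\cite{PKC}.

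Take three constants: $c$ real, $p>0$, and $k\ne0$ positive or purely imaginary. They
define an invertible affine change of variables and a function,
\begin{gather}
L(\lambda,\epsilon,q_0,\Delta,v,\hat\Delta)=
\Bigl(c+kp\lambda,\;k\epsilon,\;k^2q_0,\;k\Delta,\;pv,\;\frac pk\hat\Delta\Bigr),
\label{L}\\
P(\lambda,v)=\frac{\kappa(\lambda-c)^2}{k^2}+pv\,.\label{P}
\end{gather}
(For imaginary $k$ we apply $L$ to points of the imaginary branch, and the images are
real.) Then
\begin{equation}\label{scale}
f_P(Ly;r)=c+kp\,f^0(y;pr)
\end{equation}
identically in $y$. To see this, go through the five terms of~\eqref{fM}. The first
becomes $c+kp\lambda$, and the next two are multiplied by $kp$. In the fourth the
numerator becomes $p^2M^0$ and the denominator is multiplied by $p/k$. By~\eqref{hom}
the fifth becomes $kH/r=kp\,H/(pr)$.

\subsection{The mapping for arbitrary slopes}\label{sec:map}

Consider a point $x$ at which $A_\Psi>0$ and $D=2A_W-A_\Phi\ne0$. The first condition
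holds at every solution, since $\partial_\lambda f=0$ says
$\partial_\lambda M=4\hat\Delta>0$. The second is needed for the map to be defined,
here as in~\cite{PKC}. Set
\begin{equation}\label{pk}
p=A_\Phi=1-n_0\,,\qquad k=\frac{\sqrt D}{A_\Psi}\,,
\end{equation}
with $\sqrt D=i\sqrt{|D|}$ if $D<0$, and define the effective point $x_\eff$ by
\begin{equation}\label{map}
\begin{gathered}
q_0=k^2q_0^\eff\,,\qquad \Delta=k\Delta_\eff\,,\qquad \epsilon=k\epsilon_\eff\,,\\
\hat q_0=p\,\hat q_0^\eff\,,\qquad \hat\Delta=\frac pk\hat\Delta_\eff\,,\qquad
\lambda_\eff=\sqrt{\frac v\kappa}\,\frac{\sqrt D}{p}\,.
\end{gathered}
\end{equation}
This point is real for $D>0$ and lies on the imaginary branch for $D<0$.

\textbf{Theorem.} \emph{The point $x$ solves the regularized problem at the aspect
ratio $r$ if and only if $x_\eff$ solves the unregularized problem, with the same
confidence level and volatilities, at $r_\eff=(1-n_0)r$.}

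\emph{Proof.} Fix $x$. Regard $p$, $k$ and $c=\lambda-kp\lambda_\eff$ as constants,
and use them in~\eqref{L} and~\eqref{P}. Then $x=Lx_\eff$. At the point $x$ we have
$\lambda-c=k\sqrt{v/\kappa}\,\sqrt D$, and hence
\[
P=vD+vA_\Phi=2vA_W\,,\qquad
\partial_\lambda P=\frac{2\sqrt{\kappa v}\sqrt D}{k}=2\sqrt{\kappa v}\,A_\Psi\,,\qquad
\partial_vP=A_\Phi\,.
\]
These are the three numbers in~\eqref{jet}. So $P$ is tangent to $M$ there, and $f_M$
and $f_P$ have the same gradient at $x$. By~\eqref{scale} and the invertibility of
$L$, the function $f_P(\,\cdot\,;r)$ is stationary at $x$ if and only if
$f^0(\,\cdot\,;pr)$ is stationary at $x_\eff$. \hfill$\square$

To recognize the formulae of~\cite{PKC}, put all $\sigma_i=1$. Then $\kappa=1$ and
$u=(a+z)_+-(b-z)_+$, with $a=(\lambda-\eta^+)/\sqrt v$ and
$b=-(\lambda+\eta^-)/\sqrt v$; at most one of the two terms is nonzero. The normal
distribution function and its first two iterated integrals are
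$\Phi(s)=\Prob(s+z>0)$, $\Psi(s)=\av{(s+z)_+}$ and $W(s)=\frac12\av{(s+z)_+^2}$.
Thus~\eqref{A} reads
\[
A_\Phi=\Phi(a)+\Phi(b)\,,\qquad A_\Psi=\Psi(a)-\Psi(b)\,,\qquad A_W=W(a)+W(b)\,,
\]
which are the definitions used there. With $\zeta=\lambda/\sqrt v$, the last relation
of~\eqref{map} takes the form
$\lambda=\lambda_\eff\,\zeta A_\Phi/\sqrt{2A_W-A_\Phi}$. So~\eqref{map} is the generic
map of Subsection~3.5 of~\cite{PKC}, where $\zeta$ is called $z$.

\subsection{The mapping under a ban on short selling}

The proof already includes $\eta^+=0$, $\eta^-=\infty$, so we only have to read off
the constants. For $\sigma_i=1$ we have $u=(\zeta+z)_+$ and $u^2=\zeta u+zu$.
Averaging and using $\av{zu}=A_\Phi$ gives $D=\zeta\Psi(\zeta)$. Therefore
\begin{equation}
p=\Phi(\zeta)\,,\qquad k=\sqrt{\frac{\zeta}{\Psi(\zeta)}}\,,\qquad
\lambda=kp\,\lambda_\eff\,,
\end{equation}
and~\eqref{map} becomes the no-short map of Subsection~3.4 of~\cite{PKC}. For unequal
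volatilities, \eqref{wstar} shows that asset $i$ is eliminated with probability
$\Phi(-\zeta/\sigma_i)$. For $\lambda>0$ this increases with $\sigma_i$, which is the
volatility cutoff noted in that paper.

\subsection{Consequences for the solutions}

We return to arbitrary slopes and volatilities. Nothing in this subsection is needed
for the Theorem.

\emph{The in-sample cost.} The substitution
$(\epsilon,q_0,\Delta,\hat\Delta)\to(t\epsilon,t^2q_0,t\Delta,\hat\Delta/t)$ multiplies
$f-\lambda$ by $t$. At a solution the derivative at $t=1$ must vanish, which recovers
the relation $f=\lambda$ of~\cite{PKC}.

Next, \eqref{wstar} gives $S^2=hS-\rho(S)$. Divide by $\sigma^2$, average, and use
$\av{zu}=A_\Phi$. At any point this yields
\begin{equation}\label{D}
vD=\av{\frac{\lambda S-\rho(S)}{\sigma^2}}
=2\hat\Delta\bigl(\lambda\av{w^*}-\av{\rho(w^*)}\bigr).
\end{equation}
At a solution, $\partial_\lambda f=0$ gives $\av{w^*}=1$, or equivalently
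$\sqrt{\kappa v}\,A_\Psi=2\hat\Delta$. Hence $kp\lambda_\eff=vD/(2\hat\Delta)$, and so
\begin{equation}\label{net}
c=\av{\rho(w^*)},\qquad
\frac{r\bigl(\lambda-\av{\rho(w^*)}\bigr)}{1-\alpha}
=k\,\frac{r_\eff\lambda_\eff}{1-\alpha}\,.
\end{equation}
The shift $c$ is thus the average penalty paid. Since $rf/(1-\alpha)$ is the in-sample
cost in the units of ES~\cite{CKP,PKC}, the second relation says that the in-sample
ES, net of the penalty, is $k$ times that of the effective problem.

\emph{The image of the phase boundary.} By~\eqref{D}, at a solution $D$ has the sign
of $\lambda-\av{\rho(w^*)}$. Suppose that regularized solutions with $D>0$ converge to
one with $D=0$. Then $k\to0$, so $q_0^\eff$ and $\Delta_\eff$ diverge while
$\lambda_\eff\to0$. This is the behaviour that defines the unregularized phase
boundary $r_c(\alpha)$, and so the limit lies on the line
\begin{equation}\label{line}
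r=\frac{r_c(\alpha)}{1-n_0}
\end{equation}
found in~\cite{PKC}. Under the ban on short selling $\rho(w^*)=0$, so on this line
$\lambda=0$, $n_0=1/2$ and $r=2r_c(\alpha)$. For finite slopes, not both zero, short
positions have positive probability, and on the line
\[
\lambda=\av{\rho(w^*)}=\eta^++(\eta^++\eta^-)\av{w^*_-}>\eta^+\,.
\]
This amends a remark of~\cite{PKC}, where (for $\eta^+=0$) the line~\eqref{line} is
described as the place at which $\lambda$ changes sign also for finite $\eta^-$. The
quantity that vanishes on it is $\lambda$ minus the average penalty.

\emph{The range of the map.} The Theorem concerns pairs of points related
by~\eqref{map}. We now show that, for any slopes, every real unregularized solution
belongs to such a pair. Denote its coordinates and its aspect ratio by primes. The
condition $\partial_\lambda f^0=0$ gives $\lambda'=2\hat\Delta'/\kappa>0$.

Since $S\ge h-\eta^+$, we have $\partial_\lambda M\ge2\kappa(\lambda-\eta^+)$. So $M$
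is strictly increasing and unbounded in $\lambda\ge\eta^+$, and
\[
\lambda(t)=\min\bigl\{\lambda\ge\eta^+:\;
M(\lambda,tv')\ge t^2(\kappa\lambda'^2+v')\bigr\}
\]
is a continuous function of $t\in[\frac12,1]$. For $\lambda\ge\eta^+$ we have
$A_\Phi\ge\Prob(h>\eta^+)\ge\frac12$. The continuous function
$t\mapsto A_\Phi(\lambda(t),tv')$ therefore maps $[\frac12,1]$ into itself and has a
fixed point $p$. At $\lambda=\lambda(p)$, $v=pv'$ we obtain
\[
vD=M-pv\ge\kappa p^2\lambda'^2>0\,.
\]
Because $\rho(S)\ge\eta^+S$, the first equality in~\eqref{D} now excludes
$\lambda=\eta^+$. Hence $A_\Psi>0$, and the minimality of $\lambda(p)$ forces
$vD=\kappa p^2\lambda'^2$, that is, $\lambda_\eff=\lambda'$. Define $k>0$
by~\eqref{pk}, and define $\epsilon,q_0,\Delta,\hat\Delta$ from their primed values
by~\eqref{map}. By the Theorem, the resulting point is a regularized solution at
$r=r'/p$, and its image is the given one.

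\section{Discussion}

The mapping rests on two facts. The risk term $H$ is homogeneous, and the regularizer
is felt at a stationary point only through the value and the gradient of $M$. The
quantities $A_W$, $A_\Psi$ and $A_\Phi$ of~\cite{PKC} are these three numbers, up to
normalization. They determine the reduction $p$ of the dimension, the change $k$ in
the scale of the portfolio, and the shift $c$ of the cost. The particular function $g$
plays no role, so the Theorem holds for every differentiable $H$ that
satisfies~\eqref{hom}.

The proof also explains why the map preserves the solutions although it does not
preserve the free energy. The exact identity~\eqref{scale} holds for $f_P$, and the
regularized free energy agrees with $f_P$ to first order at one point. At another
point a different $P$ is needed, which is why the map is nonlinear.

The factor $1-n_0$ has a familiar counterpart in finite problems: a long-only optimum
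is the unconstrained optimum on its own support (see~\cite{KS} for the variance). That
observation alone does not give the mapping, since the support is selected by the same
sample on which the risk is estimated. The Theorem shows that, for the order
parameters of~\eqref{f}, the whole effect of this selection and of the penalty is
carried by the two further constants $k$ and $c$.

\end{document}
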